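# On optimal kernel-based learning of noisy particle systems up to the mean field limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The response of an interacting particle system depends on the states of all its particles. We determine at which rate it can be learned from examples. Consider $M$ diffusing particles on the $d$-dimensional torus with an unknown $\alpha$-Hölder pair interaction. We show that a Support Vector Machine with a Gaussian kernel on mean embeddings attains the squared error $N^{-(\alpha+2)/(\alpha+2+d)+\epsilon}$ from $N$ examples. This holds for every input distribution, with a constant independent of $M$, and it includes the mean field limit $M=\infty$. The exponent is minimax optimal for every $M\ge2$, so many particles are no harder to learn than two. The proof rests on an estimate for mixed derivatives of all orders of the $M$-particle backward equation, which is uniform in $M$ on every finite time interval, and on an approximation theorem for mean field kernels. The noise is essential: for deterministic particles, no kernel gives a rate better than logarithmic uniformly in $M$.

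## 1 Introduction

A basic model for swarms, crowds and opinion formation is
$$
\mathrm dx_i=\frac1M\sum_{j=1}^M b(x_i,x_j)\,\mathrm dt+\sqrt{2\sigma}\,\mathrm dW_i,\qquad i=1,\dots,M. \tag{1}
$$
Here $b$ describes the interaction and any external stimulus, and the $W_i$ are independent Brownian motions. Suppose that $b$ is unknown, and that we want to predict a feature of the population at time $T$, say its spread, from its present state $\vec x$. The expected value of this feature is a symmetric function $F_M(\vec x)$ of $Md$ variables. The data are $N$ snapshots, each labeled with one noisy value of $F_M$.

Fiedler, Herty and Trimpe [1] proposed to learn such functionals with Support Vector Machines (SVMs). Building on [2], they proved that the kernels, the SVM solutions and the regularized risks have limits as $M\to\infty$, along subsequences. These results are qualitative. The authors ask for stronger approximation results, and whether learning rates can be carried over to the mean field level. The difficulty is that the classical rate for a function of $Md$ variables with finite smoothness has an exponent of order $1/M$ [3]. Permutation invariance improves the constant, but not the exponent [4]. Hence these rates become trivial in the limit.

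Several lines of work bear on this question. Distribution regression provides rates for kernels on probability measures [5, 6, 7]. It assumes source, capacity or approximation conditions, which to our knowledge have not been verified for responses of (1). Methods that estimate $b$ itself [8, 9] use particle trajectories, which are not part of our data. Bachmayr et al. [10] approximate symmetric functions with a number of parameters independent of $M$, assuming that polynomial approximations converge exponentially. Closest in spirit is the work of Yserentant [11] on the electronic Schrödinger equation, where mixed regularity and antisymmetry yield approximation exponents that do not deteriorate with the number of electrons. We adopt his strategy of combining mixed regularity with hyperbolic crosses. In the mean field limit, however, the constants have to be uniform as well.

For (1), derivatives and correlations of each fixed order have been estimated for smooth coefficients [12, 13, 14]. The duality method [15, 16] controls the Hoeffding components of backward solutions in spaces built on a given mean field density. For arbitrary input distributions we need more, namely supremum norm bounds of all orders up to $M$, with controlled growth in the order and almost optimal smoothness.

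**Contributions** We answer both questions of [1] for the model (1) on the torus. 1) We prove that the dynamics preserve a class of functionals with mixed smoothness $s$, for $s$ arbitrarily close to $1+\alpha/2$ and with constants independent of $M$ (Theorem 2.2). Neither $b$ nor $T$ has to be small. 2) We show that the Gaussian kernels of Christmann and Steinwart [17] approximate this class almost as efficiently as functions of a single particle (Theorem 3.1 and Lemma 3.2). 3) We deduce our main result, Theorem 4.2: the minimax exponent is $(\alpha+2)/(\alpha+2+d)$ for every $2\le M\le\infty$, and the SVM attains it up to an arbitrarily small $\epsilon$. The guarantee transfers from finite systems to the mean field level (Corollary 4.3). For $\sigma=0$, all kernels fail to give a polynomial rate (Theorem 4.4).

All proofs are in the supplementary material.

## 2 Regularity of particle systems in the mean field limit

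**Setup and preliminaries** Let $X=\mathbb R^d/\mathbb Z^d$, let $\mathcal P(X)$ be the set of its Borel probability measures, and write $\langle f,\eta\rangle=\int f\,\mathrm d\eta$. We denote the Hölder spaces by $C^s$. For a signed measure $\eta$ of total mass zero, let
$$
\|\eta\|_{\rm KR}=\sup\{\langle f,\eta\rangle:\operatorname{Lip}f\le1\},\qquad \|\eta\|_{-s}=\sup\{\langle f,\eta\rangle:\|f\|_{C^s}\le1\}.
$$
The space $\mathcal P(X)$ is compact in the metric $d_{\rm KR}(\mu,\mu')=\|\mu-\mu'\|_{\rm KR}$.

For $\vec x\in X^M$ let $\hat\mu[\vec x]=\frac1M\sum_i\delta_{x_i}$. We regard a function $f$ on $\mathcal P(X)$ also as the function $f(\hat\mu[\vec x])$ on $X^M$, and we set $X^\infty:=\mathcal P(X)$. As in [1], $F_M$ *converges in mean field* to $F$ if $\sup_{X^M}|F_M-F|\to0$. For $F:X^M\to\mathbb R$ and signed measures $\eta_i$, we write
$$
F[\eta_1,\dots,\eta_M]=\int F\,\mathrm d(\eta_1\otimes\dots\otimes\eta_M).
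$$

**Response functionals** Fix $\alpha,R,T>0$ and, unless stated otherwise, $\sigma>0$. An interaction $b:X^2\to\mathbb R^d$ is *admissible* if $\|b\|_{C^\alpha}\le R$. Fix an observable $G(\mu)=\int g\,\mathrm d\mu^{\otimes q}$, where $q\ge1$, $g\in C^\infty(X^q)$ and $|g|\le1$. The *response functionals* are
$$
F^b_M(\vec x)=\mathbb E\big[G(\hat\mu[\vec x(T)])\mid \vec x(0)=\vec x\big],\qquad F^b_\infty(\mu)=G(\mu_T).
$$
Here $\mu_t$ is the law of the McKean–Vlasov process $\mathrm dx=\langle b(x,\cdot),\mu_t\rangle\,\mathrm dt+\sqrt{2\sigma}\,\mathrm dW$ with $\mu_0=\mu$. Since $b$ is bounded, both equations are well posed in law. Moreover, for initial states drawn independently from $\mu$, we have $\hat\mu[\vec x(T)]\to\mu_T$ in probability [18, Theorems 2.3 and 2.5].

**Mixed regularity** The Lipschitz assumption of [1] says that moving one particle changes a functional by $O(1/M)$. We extend this condition to joint displacements of any number of particles.

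**Definition 2.1.** Let $s>1$ be noninteger and $B,L\ge1$. For $M<\infty$, the class $\mathcal A^s_M(B,L)$ consists of the continuous symmetric $F:X^M\to\mathbb R$ such that
$$
\big|F[\eta_1,\dots,\eta_p,\rho_{p+1},\dots,\rho_M]\big|\le B\,p!\Big(\frac LM\Big)^p\prod_{l=1}^p\|\eta_l\|_{-s} \tag{2}
$$
for all $0\le p\le M$, all $\eta_l$ of mass zero and all $\rho_l\in\mathcal P(X)$. The class $\mathcal A_\infty^s(B,L)$ consists of the continuous mean field limits of such functions along sequences $M\to\infty$.

**Theorem 2.2.** *Let $s\in(1,1+\alpha/2)$ be noninteger and $B,L\ge1$. There are $B',L'$, depending only on $B,L,d,s,\alpha,\sigma,R,T$, with the following property. For all $M<\infty$, all admissible $b$ and all $G_M\in\mathcal A_M^s(B,L)$, the function $\vec x\mapsto\mathbb E[G_M(\vec x(T))\mid\vec x(0)=\vec x]$ belongs to $\mathcal A_M^s(B',L')$.*

Intuitively, diffusion adds two derivatives to the $\alpha$ derivatives of $b$, and the two particles of an interacting pair share them. The theorem says that all particles keep their share simultaneously.

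**Corollary 2.3.** *For $s$ as above, there are $B,L$ such that $F_M^b\in\mathcal A^s_M(B,L)$ for all admissible $b$ and all $1\le M\le\infty$. Furthermore, $F_M^b$ converges in mean field to $F^b_\infty$.*

## 3 Approximation with Gaussian mean field kernels

Let $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. For $r>d/2$, consider the Sobolev kernel $\kappa_r(x,x')=\sum_{\xi\in\mathbb Z^d}\langle\xi\rangle^{-2r}e^{2\pi\mathrm i\xi\cdot(x-x')}$. Given a sample size $N\ge3$, define
$$
k(\mu,\mu')=\exp\Big(-\frac\gamma2\iint\kappa_r\,\mathrm d(\mu-\mu')^{\otimes2}\Big),\qquad\gamma=(\log N)^5. \tag{3}
$$
This is the Gaussian kernel on mean embeddings [17]. Denote its reproducing kernel Hilbert space (RKHS) by $H$. The kernel $k$ is the mean field limit of its restrictions to $X^M$, which can be computed with $O(M^2)$ evaluations of $\kappa_r$.

**Theorem 3.1.** *Let $s,B,L$ be as in Definition 2.1 and $0<s'<s$. There is $c_0=c_0(d,s,s',L)$ such that for every $r\ge c_0$ there is $C=C(d,s,s',B,L,r)$ with the following property. For all $1\le M\le\infty$, $F\in\mathcal A_M^s(B,L)$, $N\ge3$ and $n\in[1,N]$, some $f\in H$ satisfies*
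$$
\sup_{X^M}|F-f|\le Cn^{-s'},\qquad\|f\|_H\le Cn^rN^{c_0}.
$$

The point is that $c_0$ does not depend on $r$. For large $r$, the factor $N^{c_0}$ is therefore negligible, and we recover the trade-off for approximating a $C^s$ function of one particle in the Sobolev space of order $r$. The next result shows that $H$ is also hardly larger than that Sobolev space. Recall that the entropy number $e_i$ of an operator is the infimum of the radii with which $2^{i-1}$ balls cover the image of the unit ball.

**Lemma 3.2.** *Let $d/(2r)<\beta<1/5$. There are numbers $A_N=N^{o(1)}$, depending only on $N,d,r,\beta$, such that $e_i(\mathrm{id}:H\to L^2(Q))\le(A_N/i)^{1/(2\beta)}$ for all $i\ge1$ and all probability measures $Q$ on $\mathcal P(X)$.*

## 4 Learning rates for Support Vector Machines

**Statistical learning theory setup** Let $1\le M\le\infty$. Let $P$ be a distribution on $X^M\times[-2,2]$ with input marginal $P_X$ and regression function $F(\vec x)=\mathbb E[y\mid\vec x]$. For example, if $y$ is the value of $G$ at time $T$ in a single run of (1), then $F=F_M^b$. Given $N$ independent examples from $P$, the least squares SVM is the minimizer of
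$$
\frac1N\sum_{n=1}^N\big(y_n-f(\vec x_n)\big)^2+\lambda\|f\|_H^2,\qquad f\in H.
$$
Let $\hat f_N$ be this minimizer, clipped to $[-2,2]$. Its excess risk is $\|\hat f_N-F\|^2_{L^2(P_X)}$. We make no assumption on $P_X$. In particular, the particles within a snapshot may be arbitrarily dependent.

**Rates that are uniform in the number of particles** We start with a result that does not refer to any dynamics.

**Theorem 4.1.** *Let $s,B,L$ be as in Definition 2.1, $\vartheta\in(0,1)$ and $\epsilon>0$. For all sufficiently large $r$ there is $C$ such that, with $\lambda=N^{-2r\vartheta}$,*
$$
\mathbb E\|\hat f_N-F\|^2_{L^2(P_X)}\le CN^\epsilon\big(N^{-2s\vartheta}+N^{d\vartheta-1}\big)
$$
*for all $N\ge3$, all $1\le M\le\infty$ and all $P$ with $F\in\mathcal A_M^s(B,L)$.*

The choice $\vartheta=1/(2s+d)$ gives $N^{-2s/(2s+d)+\epsilon}$, which up to $\epsilon$ is the optimal rate for a single particle [3]. For response functionals we obtain our main result.

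**Theorem 4.2.** *Let $\epsilon>0$.*

*1) For all sufficiently large $r$ there is $C$ such that, with $\lambda=N^{-2r/(\alpha+2+d)}$,*
$$
\mathbb E\|\hat f_N-F_M^b\|^2_{L^2(P_X)}\le C\,N^{-\frac{\alpha+2}{\alpha+2+d}+\epsilon}
$$
*for all $N\ge3$, all $1\le M\le\infty$, all admissible $b$ and all $P$ with regression function $F_M^b$.*

*2) Let $G(\mu)=\int\sin(2\pi x^{(1)})\,\mathrm d\mu(x)$, where $x^{(1)}$ is the first coordinate. There is $c>0$ such that for all $N\ge3$, all $2\le M\le\infty$ and every estimator $\tilde f_N$, there are an admissible $b$ and a distribution $P$ with regression function $F^b_M$ for which*
$$
\mathbb E\|\tilde f_N-F_M^b\|^2_{L^2(P_X)}\ge c\,N^{-\frac{\alpha+2}{\alpha+2+d}-\epsilon}.
$$

The exponent is that of a $C^{\alpha+2}$ function of two particles. For smooth interactions it is arbitrarily close to the parametric exponent $1$. Note that the lower bound applies also to estimators that know the model (1), together with $\sigma$, $T$ and $G$.

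**Transfer to the mean field level** An SVM trained on $M$ particles is a function on $\mathcal P(X)$, so it can be used to predict the mean field response.

**Corollary 4.3.** *In the situation of Theorem 4.2 1), let $M<\infty$ and let $Q_M$ be the law of $\hat\mu[\vec x]$ under $P_X$. For every probability measure $Q$ on $\mathcal P(X)$,*
$$
\mathbb E\|\hat f_N-F^b_\infty\|_{L^2(Q)}^2\le C\Big(N^{-\frac{\alpha+2}{\alpha+2+d}+\epsilon}+\sup_{X^M}|F^b_M-F^b_\infty|^2+N^r\,\mathcal W_1(Q_M,Q)\Big),
$$
*where $\mathcal W_1$ is the Wasserstein distance over $(\mathcal P(X),d_{\rm KR})$.*

Suppose that the data distributions converge in mean field in the sense of [1], with limiting input marginal $Q$. Then $Q_M\to Q$ weakly, and the last two terms vanish as $M\to\infty$.

**Deterministic dynamics** A *linear smoother* is an estimator of the form $\sum_nw_n(\vec x;\vec x_1,\dots,\vec x_N)\,y_n$, possibly followed by clipping to $[-2,2]$. This includes the least squares SVM with any kernel and any regularization parameter that are chosen without using the labels.

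**Theorem 4.4.** *Let $\sigma=0$, $\alpha\ge1$, and let $G$ be as in Theorem 4.2 2). There is $c>0$ such that for all $N\ge3$ and $12\log_2N+12\le M\le\infty$, there is $P_X$ with the following property. For every linear smoother $\tilde f_N$ there is a smooth admissible $b$ such that, even with exact labels,*
$$
\mathbb E\|\tilde f_N-F_M^b\|^2_{L^2(P_X)}\ge c\,(\log N)^{-2(\alpha+1)^2}.
$$

In other words, for the same interactions and the same observable, any positive amount of noise in the dynamics changes the best uniform rate of these methods from logarithmic to polynomial.

## 5 Conclusion

Responses of noisy particle systems can be learned with a standard kernel, at an optimal exponent and uniformly in the number of particles. This gives a quantitative justification for the approach of [1], and Theorem 4.4 shows where that approach reaches its limits. Our upper bound loses a factor $N^\epsilon$. The required order $r$ and the constants depend on $\epsilon$ and on the model parameters, and we have not tried to make them small. Discontinuous interactions and second order models with degenerate noise remain open.

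# Supplementary Material

## A Proofs

Constants may change from line to line. They never depend on $M$ or $N$.

### A.1 Proofs for Section 2

We first prove the regularity theorem. Gradients are measured in the Euclidean norm, also when they involve many particles.

*Proof of Theorem 2.2.* By rescaling time, we may assume $\sigma=1$. We may also assume that $b$ and $G_M$ are smooth. Indeed, mollification preserves admissibility and (2), the corresponding expectations converge by Girsanov's theorem, and (2) passes to bounded pointwise limits. The function of interest is then $u(T)$, where $u$ is the smooth solution of
$$
\partial_tu=\sum_i\Delta_iu+\frac1M\sum_{i,j}b(x_i,x_j)\cdot\nabla_iu,\qquad u(0)=G_M.
$$
The case $p=0$ of (2) follows from the maximum principle.

**Step 1** We set up the quantity to be estimated. Choose $s_2\in(s-1,\alpha/2)$ such that $[s-1,s_2]$ contains no integer, and put
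$$
\theta=\tfrac12(1+s-s_2)\in(\tfrac12,1),\qquad s_1=s-\theta\in(s-1,s_2).
$$
Fix an integer $m$ with $a:=m-s/2\ge2$. For a set $S$ of $p$ particles and $\tau\in(0,\infty)^S$, define
$$
\Psi^S_\tau=\prod_{l\in S}(-\Delta_l)^me^{\tau_l\Delta_l},\qquad\Pi_S(\tau)=\prod_{l\in S}\tau_l^{-a},\qquad\Theta(\tau)=p+\sum_{l\in S}\tau_l^{-\theta}.
$$
Applying Lemma B.1 1) and 2) to one variable at a time shows that, up to multiplying $L$ by a constant, (2) is equivalent to
$$
\|\Psi_\tau^SF\|_\infty\le B\,p!\,(L/M)^p\,\Pi_S(\tau)\qquad\text{for all }S,\tau. \tag{4}
$$
So assume that $G_M$ satisfies (4). For $\omega>0$ to be chosen later, let $a_p(t)=p!\,(Le^{\omega t}/M)^p$. Note that $(p/M)a_{p-1}\le a_p$.

Write $\nabla'$ for the gradient in the variables outside $S$. Let $\mathfrak N$ be the smallest number such that
$$
\|\Psi_\tau^Su(t)\|_\infty\le\mathfrak N\,a_p(t)\,\Pi_S,\qquad\|\nabla'\Psi^S_\tau u(t)\|_\infty\le\mathfrak N\,a_p(t)\,\Pi_S\,\big(\sqrt M+\sqrt\Theta\big) \tag{5}
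$$
for all $t\le T$, all $S\ne\emptyset$ and all $\tau$. It is finite, as one sees by expanding the smooth function $u$ in a Fourier series. It suffices to find $\omega$ and a bound for $\mathfrak N$ that are independent of $M$. In the rest of this proof, $C$ is independent of $\omega$, $S$ and $\tau$.

**Step 2** Let $\mathcal Ru$ be the sum of the terms $M^{-1}b(x_i,x_j)\cdot\nabla_iu$ with $i\in S$ or $j\in S$. We claim that
$$
\|\Psi^S_\tau\mathcal Ru(t)\|_\infty\le C\,\mathfrak N\,a_p(t)\,\Pi_S(\tau)\,\Theta(\tau). \tag{6}
$$
There are three kinds of terms. In each case we freeze the variables that are not mentioned and use Lemma B.1.

*(i) $i\in S$, and $j\notin S$ or $j=i$.* By (5), the function $x_i\mapsto\nabla_i\Psi_\tau^{S\setminus i}u$ has $C^{s-1}$ norm at most $C\mathfrak Na_p\Pi_{S\setminus i}$. The same holds after multiplication by $b(x_i,x_j)$, which commutes with $\Psi^{S\setminus i}_\tau$. Applying the remaining factor of $\Psi^S_\tau$ gives the bound $C\mathfrak Na_p\Pi_S\tau_i^{-1/2}$. The sum over $j$ cancels the factor $1/M$, and $\sum_i\tau_i^{-1/2}\le\Theta$.

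*(ii) $i,j\in S$ and $i\ne j$.* Regard $w=\nabla_i\Psi_\tau^{S\setminus\{i,j\}}u$ as a function of $x_j$, with values in the space $E=C^{s-1}$ of functions of $x_i$. Its supremum is controlled by (5) for the set $S\setminus j$, and its Hölder seminorm by (5) for $S$. Hence
$$
\|w\|_{C^s(E)}\le C\mathfrak N(a_{p-1}+a_p)\Pi_{S\setminus\{i,j\}}.
$$
Since $s_2+(s-1)<\alpha$, we have $b\in C^{s_2}(E)$. So $b\cdot w$ satisfies the same bound in $C^{s_2}(C^{s-1})$. The two remaining factors of $\Psi_\tau^S$ give
$$
C\mathfrak N(a_{p-1}+a_p)\,\Pi_S\,\tau_i^{-1/2}\tau_j^{-(s-s_2)/2}\le C\mathfrak N(a_{p-1}+a_p)\,\Pi_S\,(\tau_i^{-\theta}+\tau_j^{-\theta}).
$$
Summing over $i,j$ and dividing by $M$ yields $C\mathfrak N(p/M)(a_{p-1}+a_p)\Pi_S\Theta\le C\mathfrak Na_p\Pi_S\Theta$.

*(iii) $i\notin S$ and $j\in S$.* Here we treat all $i$ together. Consider $v=(b(x_i,x_j))_{i\notin S}$ and $w=\nabla'\Psi_\tau^{S\setminus j}u$ as functions of $x_j$ with values in a Euclidean space. Then $\|v\|_{C^{s_1}}\le C\sqrt M$. Since $s>1$, the first bound in (5) for the sets $(S\setminus j)\cup\{i\}$ gives
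$$
\|w\|_\infty\le C\sqrt M\,\mathfrak Na_p\Pi_{S\setminus j}.
$$
The second bound in (5), with $\tau_j$ replaced by any $\tau'\le1$, gives
$$
\|(-\Delta_j)^me^{\tau'\Delta_j}w\|_\infty\le2\,\mathfrak Na_p\Pi_{S\setminus j}\big(\sqrt M+\sqrt{\Theta(\tau)}\big)(\tau')^{-a-\theta/2}.
$$
As $a+\theta/2=m-s_1/2$, it follows that $\|w\|_{C^{s_1}}\le C\mathfrak Na_p\Pi_{S\setminus j}(\sqrt M+\sqrt\Theta)$. The contribution of $M^{-1}v\cdot w$ to (6) is therefore at most
$$
C\mathfrak Na_p\Pi_S\,\tau_j^{-\theta/2}\big(1+\sqrt{\Theta/M}\big).
$$
Finally, $\sum_j\tau_j^{-\theta/2}\le\sqrt{p\Theta}$ and $p\le\min\{\Theta,M\}$. This proves (6).

**Step 3** Let $U_h$ be the Markov semigroup generated by
$$
\sum_{i\notin S}\Delta_i+\frac1M\sum_{i,j\notin S}b(x_i,x_j)\cdot\nabla_i.
$$
It acts only on the variables outside $S$, and its drift has norm at most $C\sqrt M$. Write $\tau+h=(\tau_l+h)_{l\in S}$. Duhamel's formula reads
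$$
\Psi^S_\tau u(t)=U_t\Psi^S_{\tau+t}G_M+\int_0^tU_h\Psi^S_{\tau+h}\mathcal Ru(t-h)\,\mathrm dh. \tag{7}
$$
The first term is at most $Ba_p(t)\Pi_S(\tau)$. Using (4) for the sets $S\cup\{i\}$ and $a_{p+1}(0)\le La_p(0)$ for $p<M$, we get $\|\nabla'\Psi^S_{\tau+t}G_M\|_\infty\le CBL\sqrt M\,a_p(t)\Pi_S(\tau)$. By Lemma B.2, the gradient $\nabla'$ of the first term satisfies a bound of the same form.

For the integral, put $\Lambda=\omega p/2+\sum_{l\in S}\tau_l^{-1}$. Since $a\ge2$,
$$
\frac{a_p(t-h)\,\Pi_S(\tau+h)}{a_p(t)\,\Pi_S(\tau)}=e^{-\omega ph}\prod_{l\in S}(1+h/\tau_l)^{-a}\le(1+h\Lambda)^{-2}.
$$
Also $\Theta(\tau+h)\le\Theta(\tau)$. By (6) and Lemma B.2, the integral in (7) and its gradient $\nabla'$ are at most
$$
C\mathfrak Na_p\Pi_S\,\frac\Theta\Lambda\qquad\text{and}\qquad C\mathfrak Na_p\Pi_S\Big(\sqrt M\,\frac\Theta\Lambda+\frac\Theta{\sqrt\Lambda}\Big),
$$
respectively.

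Let $\varepsilon\in(0,1)$. Since $\theta<1$, there is $\omega=\omega(\varepsilon,\theta)$ such that $1+z^\theta\le\varepsilon(\omega/2+z)$ for all $z>0$. Then $\Theta\le\varepsilon\Lambda$, and comparison with (5) gives
$$
\mathfrak N\le CBL+C\sqrt\varepsilon\,\mathfrak N.
$$
Choose $\varepsilon$ with $C\sqrt\varepsilon\le1/2$. Then $\mathfrak N\le2CBL$, so $u(T)$ satisfies (4) with the constants $2CBL$ and $Le^{\omega T}$. ∎

*Proof of Corollary 2.3.* We have $G(\hat\mu[\vec x])=M^{-q}\sum g(x_{i_1},\dots,x_{i_q})$. A tuple contributes to (2) only if it contains all of $1,\dots,p$. There are no such tuples if $p>q$, and at most $q^pM^{q-p}$ otherwise. By Fourier expansion of $g$, each contributes at most $CM^{-q}\prod_l\|\eta_l\|_{-s}$. Hence $G\in\mathcal A_M^s(C,q)$, and Theorem 2.2 gives the claim for $M<\infty$.

The case $p=1$ of (2) and symmetry show that the $F^b_M$ are uniformly Lipschitz with respect to $d_{\rm KR}$. They are also uniformly bounded. By the Arzelà–Ascoli argument in [1, Proposition 2.1], every subsequence has a further subsequence with a continuous mean field limit $F$. Along it, $\int F^b_M\,\mathrm d\mu^{\otimes M}\to F(\mu)$ by the law of large numbers. By [18], these integrals converge to $F_\infty^b(\mu)$. Thus $F=F_\infty^b$, and the whole sequence converges. ∎

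### A.2 Proofs for Section 3

We use the standard description of the Gaussian RKHS. Let $(\phi_\xi)_{\xi\ne0}$ be the real orthonormal Fourier basis of the functions on $X$ with mean zero. Put
$$
z_\xi(\mu)=\sqrt\gamma\,\langle\xi\rangle^{-r}\langle\phi_\xi,\mu\rangle,\qquad\text{so that}\quad z_\xi^2\le2\gamma\langle\xi\rangle^{-2r}.
$$
Then $k(\mu,\mu')=\exp(-|z(\mu)-z(\mu')|^2/2)$. A feature map is $\Phi_{\mathbf n}=e^{-|z|^2/2}z^{\mathbf n}/\sqrt{\mathbf n!}$, where $\mathbf n$ runs over finitely supported multi-indices.

For $\varphi=\sum c_{\mathbf n}z^{\mathbf n}$, let $\|\varphi\|_*^2=\sum\mathbf n!\,|c_{\mathbf n}|^2$. Then $e^{-|z|^2/2}\varphi(z)$ lies in the complexification of $H$, with norm at most $\|\varphi\|_*$. The norm $\|\cdot\|_*$ is multiplicative for functions of disjoint sets of variables. Furthermore,
$$
\|e^{v\cdot z}\|_*=e^{|v|^2/2},\qquad\|(v\cdot z)\varphi\|_*\le|v|\sqrt{1+\deg\varphi}\;\|\varphi\|_*. \tag{8}
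$$

*Proof of Lemma 3.2.* The squared singular values $\lambda_i$ of the embedding are the eigenvalues of $\Sigma=\int\Phi\otimes\Phi\,\mathrm dQ$. By concavity, $\sum_i\lambda_i^\beta\le\sum_{\mathbf n}\Sigma_{\mathbf{nn}}^\beta$. Each $\Phi_{\mathbf n}^2$ is a product of Poisson probabilities with means $z_\xi^2$. Therefore
$$
\sum_i\lambda_i^\beta\le\prod_\xi Z\big(2\gamma\langle\xi\rangle^{-2r}\big),\qquad Z(t)=\sum_{l\ge0}\min\{1,t^l/l!\}^\beta.
$$
We have $Z(t)\le1+Ct^\beta$ for $t\le1$ and $Z(t)\le Ct$ for $t\ge1$. Thus $Z(t)\le\exp(Ct^\beta)$ for all $t$. Since $2r\beta>d$ and $5\beta<1$, we obtain $i\lambda_i^\beta\le\exp(C\gamma^\beta)=N^{o(1)}$. Carl's inequality [20], $\sup_ii^{1/(2\beta)}e_i\le C_\beta\sup_ii^{1/(2\beta)}\lambda_i^{1/2}$, finishes the proof. ∎

Next, we approximate plane waves. Write $\|w\|_r^2=\sum_\xi\langle\xi\rangle^{2r}|\hat w(\xi)|^2$.

**Lemma A.1.** *Let $r\ge12d$, and let $w$ be a real trigonometric polynomial with $\|w\|_r\le\sqrt\gamma$. There is $f$ in the complexification of $H$ with $\|f\|_H\le CN^{2d+6}$ and $\sup_\mu|f(\mu)-e^{\mathrm i\langle w,\mu\rangle}|\le CN^{-2r}$, where $C=C(d,r)$.*

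*Proof.* Up to a unimodular constant, the plane wave is $e^{\mathrm iv\cdot z}$ with real $v$ and $|v|\le1$. Split $z=(z',z'')$ and $v=(v',v'')$, where $z'$ collects the coordinates with $\langle\xi\rangle^{r-2d}\le\gamma$. Their number is $K\le C\gamma^{1/10}=C\sqrt{\log N}$.

For the low frequencies, let $A=\sqrt{2\gamma}+\sqrt{2\log(2(K+1)N^{2r})}$ and
$$
f'(z')=e^{\mathrm iv'\cdot z'}(2\pi)^{-K/2}\int_{[-A,A]^K}e^{-|z'-y|^2/2}\,\mathrm dy.
$$
A Gaussian tail bound gives $|f'-e^{\mathrm iv'\cdot z'}|\le N^{-2r}$ on $\mathcal P(X)$. By (8), $\|e^{|z'|^2/2}f'\|_*\le e^{1/2}A^K\le CN^2$.

For the high frequencies, expand $e^{|z''|^2/2}=\sum_{\mathbf n}(z'')^{2\mathbf n}/(2^{|\mathbf n|}\mathbf n!)$. Let $\varphi$ be the sum of the terms with $\prod_\xi\langle\xi\rangle^{n_\xi}\le N^2$. Since $z_\xi^2\langle\xi\rangle^r\le2\langle\xi\rangle^{-2d}$ for these coordinates, the omitted terms sum to at most
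$$
N^{-2r}\exp\Big(\sum_\xi\langle\xi\rangle^{-2d}\Big)\le CN^{-2r}.
$$
The number of retained terms is at most $N^{4d}\prod_{\xi\ne0}(1-\langle\xi\rangle^{-2d})^{-1}\le CN^{4d}$. They are orthogonal and have norm at most one, so $\|\varphi\|_*\le CN^{2d}$. As $\langle\xi\rangle\ge\sqrt2$, the degree $D$ of $\varphi$ is at most $8\log_2N$. By (8),
$$
\|e^{\mathrm iv''\cdot z''}\varphi\|_*\le\sum_{l\ge0}\sqrt{\tbinom{D+l}{l}\big/\,l!}\;\|\varphi\|_*\le C2^{D/2}\|\varphi\|_*\le CN^{2d+4}.
$$
The function $f=f'\,e^{-|z''|^2/2}e^{\mathrm iv''\cdot z''}\varphi$ has the required properties. ∎

*Proof of Theorem 3.1.* In this proof, constants $c,c_1$ depend only on $d,s,s',L$, whereas $C$ may also depend on $r$ and $B$. Let first $M<\infty$, and put $J=\lceil\log_2n\rceil$.

**Step 1** We truncate $F$ to a hyperbolic cross, cf. [19]. Fix a smooth even function $\chi$ on $\mathbb R^d$ that equals one on the unit ball and vanishes outside the ball of radius two. Let $V_\nu$ be the Fourier multiplier $\chi(\xi/\nu)$. For $\nu\ge1$, set $D_0=V_\nu$ and $D_j=V_{2^j\nu}-V_{2^{j-1}\nu}$ for $j\ge1$. The Jackson inequalities state that $\|f-V_\nu f\|_\infty\le c\nu^{-s}\|f\|_{C^s}$ and $\|\nabla(f-V_\nu f)\|_\infty\le c\nu^{1-s}\|f\|_{C^s}$. By duality, for $x\in X$ and $\eta$ of mass zero,
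$$
\|D_0\delta_x-\delta_x\|_{-s}+\sum_{j\ge1}2^{s'j}\|D_j\delta_x\|_{-s}\le c\nu^{-s},\qquad\sum_{j\ge0}\|D_j\eta\|_{-s}\le c\|\eta\|_{\rm KR}.
$$
Fix $\nu$ such that the first bound is at most $1/(2L)$.

Write $D_0\delta_x=\delta_x+(D_0\delta_x-\delta_x)$ and apply (2). Sorting the terms by the number $h$ of additional arguments of mass zero gives
$$
\begin{aligned}
&\sum_{\mathbf j\in\mathbb N_0^M}2^{s'(j_{p+1}+\dots+j_M)}\big|F[D_{j_1}\eta_1,\dots,D_{j_p}\eta_p,D_{j_{p+1}}\delta_{x_{p+1}},\dots,D_{j_M}\delta_{x_M}]\big|\\
&\quad\le B\sum_h\binom{M-p}h(p+h)!\Big(\frac LM\Big)^{p+h}(2L)^{-h}\prod_lc\|\eta_l\|_{\rm KR}\le2B\,p!\Big(\frac{L_1}M\Big)^p\prod_l\|\eta_l\|_{\rm KR}.
\end{aligned}
$$
Here $L_1=2cL$, and we used $\sum_h\binom{p+h}h2^{-h}=2^{p+1}$.

Define the symmetric function $\tilde F=\sum_{j_1+\dots+j_M\le J}(D_{j_1}\otimes\dots\otimes D_{j_M})F$. The case $p=0$ shows that $\|F-\tilde F\|_\infty\le2Bn^{-s'}$. The general case shows that
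$$
\big|\tilde F[\eta_1,\dots,\eta_p,\rho_{p+1},\dots,\rho_M]\big|\le2B\,p!\,(L_1/M)^p\prod_l\|\eta_l\|_{\rm KR}. \tag{9}
$$
With $\varpi(\xi)=\max\{1,|\xi|/(2\nu)\}$, every frequency $(\xi_1,\dots,\xi_M)$ of $\tilde F$ satisfies $\prod_i\varpi(\xi_i)\le2^J$.

**Step 2** We show that locally only terms involving $O(\log N)$ particles are needed. Put $\varepsilon_0=1/(8L_1)$ and $\ell=\lceil sJ\rceil+1$. Let $\rho\in\mathcal P(X)$ and $d_{\rm KR}(\hat\mu[\vec x],\rho)\le\varepsilon_0$. For $t\in[0,1]$ define
$$
\zeta_i=\delta_{x_i}-\rho,\qquad\omega_i=\rho+t\zeta_i\in\mathcal P(X),\qquad\varphi(t)=\tilde F[\omega_1,\dots,\omega_M].
$$
We claim that there is $c_1$ such that
$$
|\varphi^{(\ell)}(t)|/\ell!\le2B\,2^{-\ell}\qquad\text{if }M\ge c_1\ell. \tag{10}
$$
Since $\tilde F$ is symmetric, we write its arguments as a commutative product, with $\omega_I=\prod_{i\in I}\omega_i$. Let $m\ge2$ with $m\ell\le M$. Choose disjoint sets $I_1,\dots,I_\ell$ of $m$ particles uniformly at random, and let $I_0$ be the set of remaining particles. Picking one random element from each of $I_1,\dots,I_\ell$ produces a uniform set of size $\ell$. Hence
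$$
\frac{\varphi^{(\ell)}(t)}{\ell!}=\sum_{|S|=\ell}\tilde F[\zeta_S\,\omega_{S^c}]=\binom M\ell\,\mathbb E\,\tilde F[Z_{I_1}\cdots Z_{I_\ell}\,\omega_{I_0}],\qquad Z_I=\frac1m\sum_{i\in I}\zeta_i\,\omega_{I\setminus i}.
$$
Let $\hat\mu_I$ be the empirical measure of the particles in $I$. Insert $\zeta_i=(\hat\mu_I-\rho)+\frac1m\sum_{j\in I}(\delta_{x_i}-\delta_{x_j})$ and combine the terms $(i,j)$ and $(j,i)$. As $\omega_j-\omega_i=-t(\delta_{x_i}-\delta_{x_j})$, we get
$$
Z_I=(\hat\mu_I-\rho)\,\frac1m\sum_{i\in I}\omega_{I\setminus i}-\frac t{m^2}\sum_{\substack{i,j\in I\\ i<j}}(\delta_{x_i}-\delta_{x_j})^2\,\omega_{I\setminus\{i,j\}}.
$$
If $h$ of the $\ell$ factors use the second summand, there are $\ell+h$ arguments of mass zero, and $(\ell+h)!\le\ell!\,(2\ell)^h$. Since $\operatorname{diam}X\le\sqrt d$, (9) yields
$$
\frac{|\varphi^{(\ell)}(t)|}{\ell!}\le2B\,L_1^\ell\;\mathbb E\prod_{l=1}^\ell\Big(d_{\rm KR}(\hat\mu_{I_l},\rho)+\frac{dL_1\ell}M\Big).
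$$

Given $I_1,\dots,I_{l-1}$, the set $I_l$ is a sample without replacement from the unused particles. Their empirical measure is within $\varepsilon_0+\sqrt d\,m\ell/M$ of $\rho$. The expected distance of $\hat\mu_{I_l}$ from this measure tends to zero as $m\to\infty$, uniformly over all populations. To see this, partition $X$ into finitely many small cells and note that each cell frequency has variance at most $1/m$.

Fix $m$ such that this expected distance is at most $1/(8L_1)$. Then fix $c_1\ge m$ with $(\sqrt d\,m+dL_1)/c_1\le1/(4L_1)$. Each factor now has conditional expectation at most $1/(2L_1)$, which proves (10).

Put $\ell_*=\ell-1$ if $M\ge c_1\ell$, and $\ell_*=M$ otherwise. In both cases $\ell_*\le c\log N$. By Taylor's theorem, $\tilde F(\vec x)=\varphi(1)$ is within $2Bn^{-s}$ of
$$
T_\rho(\vec x)=\sum_{p\le\ell_*}\frac1{p!}\sum_{i_1,\dots,i_p\text{ distinct}}h_p(x_{i_1},\dots,x_{i_p}),
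$$
where $h_p(y)=\tilde F[\delta_{y_1}-\rho,\dots,\delta_{y_p}-\rho,\rho,\dots,\rho]$.

By (9), $\|h_p\|_\infty\le2Bp!(c/M)^p$. The frequencies of $h_p$ satisfy $\prod_l\varpi(\xi_l)\le2^J$, so there are at most $2^{2dJ}(\sum_\xi\varpi(\xi)^{-2d})^p$ of them. Therefore
$$
\sum_{\xi_1,\dots,\xi_p}|\hat h_p(\xi_1,\dots,\xi_p)|\le2B\,2^{2dJ}\,p!\,(c/M)^p. \tag{11}
$$

**Step 3** We expand in plane waves. Let $\Gamma=\sup_{j\ge1}2^{-j}(3\nu j)^r$. For $f:\mathcal P(X)\to\mathbb C$ define
$$
\|f\|_{\mathcal B}=\inf\Big\{\sum_l|a_l|\,e^{\sqrt{\|w_l\|_r/\Gamma}}\;:\;f(\mu)=\sum_la_le^{\mathrm i\langle w_l,\mu\rangle}\Big\},
$$
where the $w_l$ are real trigonometric polynomials. This norm is submultiplicative.

Recall that the Gevrey class of order $3/2$ contains cutoff functions and partitions of unity. Its periodic members have Fourier coefficients $O(e^{-\varepsilon|l|^{2/3}})$ for some $\varepsilon>0$. On a bounded interval, every function of this class thus equals a series $\sum_la_le^{\mathrm i\theta_lt}$ with $\sum_l|a_l|e^{A\sqrt{|\theta_l|}}<\infty$ for all $A$. This has two consequences.

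First, apply it to the identity on $[-1,1]$ and rescale. For real trigonometric polynomials $\psi$, we get
$$
\|\langle\psi,\cdot\rangle\|_{\mathcal B}\le c\,(\|\psi\|_\infty+\|\psi\|_r/\Gamma). \tag{12}
$$
Second, by compactness, two measures are within distance $\varepsilon_0$ as soon as a fixed finite set of their Fourier coefficients are sufficiently close. Products of Gevrey partitions of unity in these coefficients therefore give a finite partition of unity $(\chi_j)$ on $\mathcal P(X)$, with $\|\chi_j\|_{\mathcal B}\le C$ and supports of diameter at most $\varepsilon_0$.

Now let $E_\xi(x)=e^{2\pi\mathrm i\xi\cdot x}$ and $\xi_I=\sum_{l\in I}\xi_l$. Möbius inversion over the partitions $\mathcal I$ of $\{1,\dots,p\}$ gives
$$
\sum_{i_1,\dots,i_p\text{ distinct}}\prod_lE_{\xi_l}(x_{i_l})=\sum_{\mathcal I}\prod_{I\in\mathcal I}(-1)^{|I|-1}(|I|-1)!\;M\langle E_{\xi_I},\hat\mu[\vec x]\rangle. \tag{13}
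$$
We use the right-hand side to extend $T_\rho$ to $\mathcal P(X)$. We have $\langle\xi_I\rangle\le3\nu|I|\prod_{l\in I}\varpi(\xi_l)$. By (12) and the choice of $\Gamma$,
$$
\|\langle E_{\xi_I},\cdot\rangle\|_{\mathcal B}\le c^{|I|}\prod_{l\in I}\varpi(\xi_l)^r,
$$
with $c$ independent of $r$. Furthermore,
$$
\sum_{\mathcal I}M^{|\mathcal I|}\prod_{I\in\mathcal I}(|I|-1)!=M(M+1)\cdots(M+p-1)\le(2M)^p.
$$
For the frequencies of $h_p$, the function (13) thus has norm at most $(cM)^p2^{rJ}$. With (11), we obtain
$$
\|T_\rho\|_{\mathcal B}\le C2^{(r+2d)J}\sum_{p\le\ell_*}c^p\le Cn^rN^c.
$$
Choose $\rho_j$ in the support of $\chi_j$ and set $f_1=\sum_j\chi_jT_{\rho_j}$. Then $\sup_{X^M}|F-f_1|\le4Bn^{-s'}$ and $\|f_1\|_{\mathcal B}\le Cn^rN^c$.

**Step 4** Take a nearly optimal expansion of $f_1$. Discard the waves with $\|w_l\|_r>\sqrt\gamma$. This causes an error of at most
$$
CN^{r+c}\exp\big(-(\log N)^{5/4}/\sqrt\Gamma\big)\le CN^{-s}.
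$$
Replace the other waves by their approximants from Lemma A.1. The additional error is at most $CN^{r+c}N^{-2r}\le CN^{-s}$, provided that $r\ge\max\{12d,c+s\}$. The real part of the result lies in $H$ and has norm at most $Cn^rN^{c+2d+6}$. This proves the theorem for $M<\infty$.

**Step 5** Let $F\in\mathcal A^s_\infty(B,L)$ be the mean field limit of a sequence $F_M$. The approximants of the $F_M$ are bounded in $H$, and hence equicontinuous. A subsequence converges weakly in $H$ and uniformly. Every $\mu$ is a limit of $M$-point empirical measures, so the limit function satisfies both bounds for $F$. ∎

### A.3 Proofs for Section 4

*Proof of Theorem 4.1.* Choose $s'<s$ and $\vartheta'<\vartheta$, both positive, with $2s'\vartheta'\ge2s\vartheta-\epsilon$. Let $f_0$ be the approximant from Theorem 3.1 for $n=N^{\vartheta'}$. It is bounded on $X^M$ by a constant, and $\sup|f_0-F|^2\le CN^{-2s\vartheta+\epsilon}$. Since $c_0$ is independent of $r$, for large $r$ we have
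$$
\lambda\|f_0\|_H^2\le CN^{-2r(\vartheta-\vartheta')+2c_0}\le C/N.
$$
For large $r$, Lemma 3.2 applies with $\beta=(d+\epsilon/2)/(2r)$, and $A_N\lambda^{-\beta}\le CN^{d\vartheta+\epsilon}$. The claim follows from Theorem B.3. ∎

*Proof of Theorem 4.2.* The first part follows from Corollary 2.3 and Theorem 4.1, with $\vartheta=1/(\alpha+2+d)$ and $s$ close to $1+\alpha/2$.

For the second part, assume again $\sigma=1$. Let $P_X$ place $\lfloor M/2\rfloor$ particles at $y_1$ and the others at $y_2$, where $(y_1,y_2)$ is uniform on $X^2$. For $M=\infty$, use the measure $(\delta_{y_1}+\delta_{y_2})/2$. Let $\mathcal N(\delta)$ be the $\delta$-covering number of $\{F_M^b:b\text{ admissible}\}$ in $L^2(P_X)$, and put $\varrho=2d/(\alpha+2)$. We show that, for all $\eta>0$ and small $\delta$,
$$
c\,\delta^{-\varrho}\le\log\mathcal N(\delta)\le C_\eta\,\delta^{-\varrho-\eta}. \tag{14}
$$
We then conclude by the method of Yang and Barron [21].

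**Step 1** For the upper bound in (14), use Theorem 3.1 and Lemma 3.2 with an auxiliary integer $n$ in the role of both $n$ and $N$. They give
$$
\log\mathcal N(Cn^{-s'})\le CA_n\,n^{2\beta(r+c_0+s')}.
$$
Take $s'$ close to $1+\alpha/2$, then $r$ large, and $2\beta r$ close to $d$.

**Step 2** We extract the part of $F_M^b$ that is linear in $b$. Let $M<\infty$, let $b$ be smooth, and put $\mathcal V=M^{-1}\sum_{i,j}b(x_i,x_j)\cdot\nabla_i$. Define
$$
u_0(t)=e^{t\Delta}G,\qquad u_{l+1}(t)=\int_0^te^{(t-t')\Delta}\,\mathcal Vu_l(t')\,\mathrm dt'.
$$
Then $u_l$ is homogeneous of degree $l$ in $b$. By induction, $u_l$ is a sum of functions $f_j$ of at most $l+1$ particles each, with $\sum_j\sup_{t\le T}\|\nabla f_j(t)\|_\infty\le C_l\|b\|_\infty^l$. Indeed, $\mathcal Vf_j$ is a sum of at most $(l+1)M$ functions of at most $l+2$ particles, each bounded by $\|b\|_\infty\|\nabla f_j\|_\infty/M$. The heat semigroup introduces no new variables, and $\|\nabla e^{h\Delta}f\|_\infty\le h^{-1/2}\|f\|_\infty$.

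Let $u$ be the backward solution with $u(0)=G$. The difference $w=u-\sum_{l\le K}u_l$ solves $\partial_tw=(\Delta+\mathcal V)w+\mathcal Vu_K$ with $w(0)=0$. By the maximum principle, $\|w(T)\|_\infty\le C_K\|b\|_\infty^{K+1}$. Polynomial interpolation now provides numbers $a_0,\dots,a_K$, depending only on $K$, such that
$$
\Big\|u_1^b(T)-\sum_{j=0}^Ka_jF_M^{jb/K}\Big\|_\infty\le C_K\|b\|_\infty^{K+1}. \tag{15}
$$
Fix $K$ with $\alpha(K+1)>\alpha+2$.

**Step 3** Fix two disjoint closed cubes in $\{|x^{(1)}|\le1/8\}$, and a nonzero smooth bump function with integral zero. For small $h$, place at least $ch^{-d}$ disjointly supported copies of it, dilated by $h$, in each cube. Call them $\varphi_j$ and $\tilde\varphi_l$. For signs $\iota_{jl}$, let
$$
\psi(x,y)=c\,h^\alpha\sum_{j,l}\iota_{jl}\big(\varphi_j(x)\tilde\varphi_l(y)+\varphi_j(y)\tilde\varphi_l(x)\big),\qquad b(x,y)=\frac{\psi(x,y)}{2\pi\cos(2\pi x^{(1)})}\,(1,0,\dots,0).
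$$
For small $c$, the interaction $b$ is admissible, and $\|b\|_\infty\le Ch^\alpha$.

Since $u_0(t)=e^{-4\pi^2t}G$ and $\psi$ vanishes on the diagonal,
$$
u^b_1(T)=\frac1{M^2}\sum_{i\ne j}(\mathcal K\psi)(x_i,x_j),\qquad\mathcal K=\int_0^Te^{-4\pi^2t}e^{(T-t)\Delta}\,\mathrm dt.
$$
On the support of $P_X$, this equals $m_M\,\mathcal K\psi(y_1,y_2)$ plus a function of $y_1$ and a function of $y_2$, where $m_M=2\lfloor M/2\rfloor\lceil M/2\rceil/M^2\ge4/9$. The marginals of $\mathcal K\psi$ vanish, so it is orthogonal to the latter two functions. This formula and (15) extend to $M=\infty$ by taking limits along even $M$.

By the Varshamov–Gilbert bound, there are $\exp(ch^{-2d})$ sign patterns whose pairwise differences $\bar\psi=\psi-\psi'$ satisfy $\|\bar\psi\|_{L^2}\ge ch^\alpha$. The symbol of $\mathcal K$ is at least $c\langle\xi\rangle^{-2}$, and $\|\bar\psi\|_{H^2}\le Ch^{-2}\|\bar\psi\|_{L^2}$ because the supports are disjoint. Thus
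$$
\|u_1^b(T)-u_1^{b'}(T)\|_{L^2(P_X)}\ge c\|\bar\psi\|_{H^{-2}}\ge c\,\frac{\|\bar\psi\|_{L^2}^2}{\|\bar\psi\|_{H^2}}\ge c\,h^{\alpha+2}.
$$
Take a minimal cover at scale $\delta=c'h^{\alpha+2}$ with small $c'$. To each of our interactions $b$, assign a tuple of balls containing $F_M^{jb/K}$, $j=0,\dots,K$. By (15), this assignment is injective for small $h$. Hence $\mathcal N(\delta)^{K+1}\ge\exp(ch^{-2d})$, which proves (14).

**Step 4** Fix $\eta'\in(0,1)$. By (14) and the pigeonhole principle, for small $\delta$ some ball of radius $\delta^{1-\eta'}$ contains $\exp(c\delta^{-\varrho})$ responses that are $\delta$-separated. Use labels $y\in\{-2,2\}$ with conditional mean $F_M^b\in[-1,1]$. The Kullback–Leibler divergences between the corresponding laws of the data are at most $CN\delta^{2-2\eta'}$. For $\delta=c''N^{-1/(2+\varrho-2\eta')}$ with small $c''$, Fano's inequality bounds the worst-case risk from below by $c\delta^2$. Since $2/(2+\varrho)=(\alpha+2)/(\alpha+2+d)$ and $\eta'$ is arbitrary, the claim follows. ∎

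*Proof of Corollary 4.3.* Comparison with $f=0$ shows that the SVM has norm at most $2\lambda^{-1/2}$. For $r>1+d/2$,
$$
\|k(\cdot,\mu)-k(\cdot,\mu')\|_H\le|z(\mu)-z(\mu')|\le C\sqrt\gamma\,d_{\rm KR}(\mu,\mu').
$$
Since $F^b_\infty$ is bounded and Lipschitz, $(\hat f_N-F^b_\infty)^2$ is $CN^r$-Lipschitz. Replacing $Q$ by $Q_M$ therefore costs at most $CN^r\mathcal W_1(Q_M,Q)$. Under $Q_M$, use the triangle inequality and Theorem 4.2. ∎

Finally, we treat the deterministic case. Parities are a well-known obstruction for kernel methods, cf. [22]. We show that a deterministic particle system can compute them.

*Proof of Theorem 4.4.* Let $K=\lceil4\log_2N\rceil+3$, so that $M\ge3K$.

**Step 1** All particles lie on the first coordinate axis, and $b$ points along this axis and depends only on first coordinates. Form $K$ clusters of equal mass $m_0\in[\frac1{6K},\frac1{3K}]$. Split the remaining particles into two groups, with masses $m_1,m_2\ge1/4$, located at $1/4$ and at $0$, respectively. Place cluster $l$ at $\frac12+\frac{2l-2+\iota_l}{8K}$, where $\iota$ is uniform on $\{0,1\}^K$. This defines $P_X$.

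For $\theta\in\{0,1\}^K$, let $\varphi_\theta$ be a sum of disjoint bumps around the $2K$ possible sites, with value $a(1+\theta_l\iota_l)$ at the site $(l,\iota_l)$. Then $\|\varphi_\theta\|_{C^\alpha}\le CaK^\alpha$. Let $\chi$ be a smooth cutoff that equals one on $[-\frac1{20},\frac1{20}]$ and is supported in $[-\frac1{10},\frac1{10}]$. Put $\Omega=\pi/(Tm_0a)$ and $h(y)=Ay\cos(\Omega y)$, and define
$$
b_\theta^\pm(x,y)=\chi(x-\tfrac14)\,\varphi_\theta(y)\pm\chi(x)\,(\chi h')(y-\tfrac14).
$$
Choose $a=cK^{-\alpha}$ and then $A=c'K^{-(\alpha+1)^2}$, with small $c,c'$. Since $\Omega\le CK^{\alpha+1}$, these interactions are admissible, and we can ensure $aT,AT\le1/20$.

The clusters do not move. The first group moves with constant velocity $v=m_0a(K+\theta\cdot\iota)$. The second group has velocity $\pm m_1h'(vt)$, so it ends at
$$
\pm m_1h(vT)/v=\pm m_1AT(-1)^{K+\theta\cdot\iota}.
$$
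Both groups stay where their cutoffs equal one. Hence
$$
F_M^{b_\theta^+}-F_M^{b_\theta^-}=D\,(-1)^{K+\theta\cdot\iota},\qquad D=2m_2\sin(2\pi m_1AT)\ge cK^{-(\alpha+1)^2}.
$$

**Step 2** Let $\iota$ encode the test input and $\iota^1,\dots,\iota^N$ the training inputs. They determine the weights $w_n$. Put
$$
Z(\theta)=\sum_nw_n(-1)^{\theta\cdot(\iota^n+\iota)}.
$$
Suppose that the error at the test input is less than $D/2\le1$ for both $b^+_\theta$ and $b_\theta^-$. Then no clipping occurs, and subtracting the two predictions gives $|Z(\theta)-1|<1$. So if $Z(\theta)\le0$, one of the two errors is at least $D/2$.

With probability at least $1-N^42^{-K}\ge7/8$, no nonempty set of at most four of the vectors $\iota^n+\iota$ sums to zero modulo two. On this event and for uniform $\theta$, the signs in $Z$ are four-wise independent. Thus $\mathbb EZ=0$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality gives $(\mathbb E|Z|)^2\ge\mathbb EZ^2/3$. Since $\mathbb EZ^-=\mathbb E|Z|/2$, the Cauchy–Schwarz inequality yields $\mathbb P(Z\le0)\ge1/12$.

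The risk averaged over $\theta$ and the sign is therefore at least $cD^2$, and the claim follows. ∎

## B Additional technical results

### B.1 Hölder spaces and the heat semigroup

For a Banach space $E$, let $C^v(E)$ be the Hölder space of $E$-valued functions on $X$.

**Lemma B.1.** *Let $m\in\mathbb N$, let $v\in(0,2m)$ be noninteger, and put $\Psi_\tau=(-\Delta)^me^{\tau\Delta}$. The following hold with constants independent of the Banach spaces involved.*

*1) $\|\Psi_\tau f\|_\infty\le C\tau^{v/2-m}\|f\|_{C^v(E)}$ for all $\tau>0$.*

*2) $\|f-\int f\,\mathrm dx\|_{C^v(E)}\le C\sup_{0<\tau\le1}\tau^{m-v/2}\|\Psi_\tau f\|_\infty$.*

*3) For a bounded bilinear product $E_1\times E_2\to E_3$ of norm $K$, we have $\|f\cdot g\|_{C^v(E_3)}\le CK\|f\|_{C^v(E_1)}\|g\|_{C^v(E_2)}$.*

*4) If $v'>0$ is noninteger and $v+v'<\alpha$, then $C^\alpha(X^2)$ embeds continuously into $C^v(C^{v'})$.*

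*Proof.* For scalar functions, 1) and 2) are the classical heat semigroup characterization of Hölder spaces [23, Section 2.6.4], combined with the exponential decay of $e^{\tau\Delta}$ on periodic functions of mean zero. The general case follows by composing with functionals of norm one. Item 3) is the Leibniz rule. For 4), the Littlewood–Paley block of a $C^\alpha$ function at frequency $2^j$ in the first variable and $2^l$ in the second is $O(2^{-\alpha\max\{j,l\}})$. By Bernstein's inequality, the blocks are summable in $C^v(C^{v'})$. ∎

### B.2 A dimension-free gradient estimate

**Lemma B.2.** *Let $U_h$ be generated by $\Delta+V\cdot\nabla$ on a torus of any dimension, where $V$ is smooth and $|V|\le v$. With an absolute constant $C$, all smooth $f$ satisfy*
$$
\|\nabla U_hf\|_\infty\le C(h^{-1/2}+v)\|f\|_\infty,\qquad\|\nabla U_hf\|_\infty\le C(\|\nabla f\|_\infty+v\|f\|_\infty).
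$$

*Proof.* Differentiating the Gaussian kernel in a unit direction gives $\|\nabla e^{h\Delta}f\|_\infty\le h^{-1/2}\|f\|_\infty$. Also $\|\nabla e^{h\Delta}f\|_\infty\le\|\nabla f\|_\infty$. By Duhamel's formula,
$$
\|\nabla U_hf\|_\infty\le\|\nabla e^{h\Delta}f\|_\infty+v\int_0^h(h-t)^{-1/2}\|\nabla U_tf\|_\infty\,\mathrm dt.
$$
For $h\le h_0=(2\pi v)^{-2}$, the integral can be absorbed after taking the supremum over $h$, with or without the weight $h^{1/2}$. This gives
$$
\|\nabla U_hf\|_\infty\le2\min\{h^{-1/2}\|f\|_\infty,\|\nabla f\|_\infty\}.
$$
For $h>h_0$, write $U_h=U_{h_0}U_{h-h_0}$ and use the maximum principle. ∎

### B.3 An oracle inequality

The following is [24, Theorem 7.23] for the least squares loss, after integrating its tail bound.

**Theorem B.3.** *Let $H$ be a separable RKHS of a bounded measurable kernel, and let $P$ have labels in $[-2,2]$ and regression function $F$. Let $\beta\in(0,1)$ and $A\ge1$, and assume that $e_i(\mathrm{id}:H\to L^2(Q))\le(A/i)^{1/(2\beta)}$ for all $i$ and all probability measures $Q$. Then for all $\lambda>0$ and $f_0\in H$, the clipped SVM satisfies*
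$$
\mathbb E\|\hat f_N-F\|^2_{L^2(P_X)}\le9\big(\lambda\|f_0\|_H^2+\|f_0-F\|_{L^2(P_X)}^2\big)+C_\beta\,\frac{A\lambda^{-\beta}+1+\|f_0\|_\infty^2}N,
$$
*where the supremum norm is taken over the input space.*
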